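# The limit of ultra-accurate disorder prediction: A sharp threshold for zero false positives in a Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ultra-accurate disorder prediction, as formulated by Huynh and Hormozdiari, asks for a fraction of the affected cases to be recognized with virtually no false positives. Their method uses a weighted $\ell_1$ ball on $k$ of $n$ genes. We determine how small the false positive rate of any method can be at fixed recall, when such a ball is the true risk region and the features are independent Gaussians. Our results are asymptotic, with $k\to\infty$ and $k=n^{o(1)}$, and minimax over a shrinking neighborhood of an arbitrary fixed ball.

There is an explicit critical sample size $m_c$ of order $(k\ln n)^{3/2}$. With $\tau m_c$ samples and $0<\tau<1$, the optimal rate is $n^{-(a+o(1))k}$, where $a<1/3$ solves $a(1-a)^2=4\tau^2/27$. For $\tau>1$ it is exactly zero. Thus the rate falls to about $n^{-k/3}$ and then jumps to zero. Predictors that keep only $n^{o(1)}$ genes have a strictly worse exponent for $\tau<1$ and do not reach zero for any fixed $\tau$. The optimal predictor uses exhaustive search.

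## 1 Introduction

A false prediction of a severe disorder can do more harm than no prediction at all. A genetic test may therefore be useful even if it recognizes only some of the cases, provided that it almost never flags an unaffected person. Huynh and Hormozdiari [1] call this the Ultra-Accurate Disorder Prediction (UADP) problem.

Their method, Odin, selects $k$ of $n$ genes and searches for an $\ell_1$ ball that contains many cases and no training control. They call this problem UCDR, and its relaxation with continuous gene weights WUCDR. They report a false positive rate below 0.5%, and their stated goal is a rate of virtually zero. We ask how close to zero any method can get from $m$ samples.

**Learning with one-sided error:** Prediction without false positives goes back to the early theory of learning [2, 3]; see [4] for recent work. Distribution-free guarantees for a false positive rate $\eta$ use a number of samples polynomial in $1/\eta$ [5–7]. The closest earlier work is on perfect selective classification, which predicts only where all consistent hypotheses agree. Its coverage is controlled by the disagreement coefficient [8, 9]. For homogeneous halfspaces under the uniform distribution on the sphere in $\mathbb R^d$, this shows that about $d^{3/2}$ samples suffice for constant coverage, up to logarithms. So the exponent $3/2$ has appeared before, as an upper bound for a different class. We know of no earlier matching lower bound for all predictors, exact threshold, or optimal rate below the threshold.

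**Sparse recovery:** From $m$ Gaussian one-bit measurements, a $k$-sparse direction can be estimated to accuracy about $k\ln(mn)/m$ [10]. Sharp "all-or-nothing" thresholds are known for recovering a sparse support [11, 12]. Our question is different, because a safe prediction must also allow for the genes that cannot be recovered.

We borrow three tools. Testing a candidate on every subset of its support follows information-theoretic decoders such as that of Scarlett and Cevher [13]. Our fractional moment calculation adapts Hayashi's bound for channel resolvability [14]. We also use a convexity lemma of Latała and Oleszkiewicz [15].

In this paper, we find the locally minimax false positive exponent for UADP in a Gaussian model, and the sample size at which false positives disappear (Theorem 1). We then examine two design choices of [1] in the same model. Reducing the dimension of the predicted region prevents the jump to zero (Theorem 2). The exponent $3/2$ is caused by the weights, and does not arise for UCDR (Theorem 3). All proofs are in the supplementary materials.

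## 2 Methods

### 2.1 Problem definition and notations

Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$, and let $\|\cdot\|$ be the Euclidean norm. A *ball* is a set $B=\{f_B\le0\}$, together with its parameters, where
$$f_B(x)=\sum_{i\in S(B)}w_i|x_i-c_i|-r,\qquad 1\le |S(B)|\le k,\qquad w_i>0 .$$
We rescale so that $\|w\|=1$. These are the regions of WUCDR, and those with equal weights are the regions of UCDR. Throughout,
$$V=k\ln n .$$

**Training data:** We observe independent $X_1,\dots,X_m\sim\nu$ with labels $Y_j=\mathbf 1[X_j\in B]$, where $B$ is an unknown ball. Label 1 means an affected case.

**Predictors:** A predictor is any measurable, possibly randomized, rule that maps the data to a set $A\subseteq\mathbb R^n$ of predicted cases. Fix a recall $\beta\in(0,1)$. The predictor *succeeds at level $\eta$* if
$$\nu(A\cap B)\ge\beta\,\nu(B)\qquad\text{and}\qquad \nu(A\setminus B)\le\eta .$$
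Dividing $\nu(A\setminus B)$ by $\nu(B^c)$ or by $\nu(A)$ gives the usual false positive or false discovery rate. In our setting this changes only a constant factor.

**Critical sample size:** Fix any ball $B_0$ with support $T=\{1,\dots,s\}$ and parameters $(w^0,c^0,r^0)$ that do not depend on $n$, with $r^0>0$. Write $f_0=f_{B_0}$. Let $\rho>0$ be the density of $f_0(X)$ at zero, and define the margin $\mu\in(0,r^0)$ by
$$\nu(f_0\le-\mu)=\beta\,\nu(B_0).$$
Let $h$ be the binary entropy in nats and $\Phi$ the normal distribution function. Put
$$\sigma=\sqrt{1-2/\pi},\qquad \lambda=\rho\sigma\int_{\mathbb R}h(\Phi(v))\,dv,\qquad m_c=\frac{(2V/3)^{3/2}}{\lambda\mu}.$$

**Optimal rate:** We let $n\to\infty$ and assume, for some sequence $\varepsilon_n$, that
$$k\to\infty,\quad \ln k=o(\ln n),\quad \frac m{m_c}\to\tau\in[0,\infty),\quad \frac Vm=o(\varepsilon_n),\quad \varepsilon_n=o(k^{-1/2}).\tag{1}$$
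Such a sequence exists exactly when $m/(V\sqrt k)\to\infty$, which is automatic if $\tau>0$. The choice $k\asymp\log m$ suggested in [1] is allowed.

Let $\mathcal N$ be the set of balls with $\nu(B\triangle B_0)\le\varepsilon_n$. These have a few genes of large effect and an unknown background of genes of small effect. Define $\eta^*$ as the infimum of the levels at which some predictor succeeds with probability at least $1/2$ for every $B\in\mathcal N$.

### 2.2 The veto predictor

The predictor keeps a list of plausible balls, each of which may veto a positive prediction. For $|\theta|\le1/2$ put
$$h_\theta(p)=\frac{1-p^{1+\theta}-(1-p)^{1+\theta}}{\theta},\qquad h_0=h .$$
For a ball $B$ and $U\subseteq S(B)$, let $q_{B,U}(x,y)$ be the probability that $B$ gives label $y$ to $x$ after the coordinates in $U$ are resampled from $N(0,1)$. Define
$$H_\theta(B,U)=\mathbb E\,h_\theta\big(q_{B,U}(X,1)\big),\qquad X\sim\nu .$$
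This measures how uncertain the label becomes when the genes in $U$ are hidden.

Let $K=[-V,V]^n$, and let $\mathcal C$ be the finite grid of balls from Lemma 4. The predictor has parameters $\theta\in(0,1/2]$ and $\Lambda\in(0,\infty]$.

**First step:** Call $B'\in\mathcal C$ *plausible* if it labels all training samples correctly and
$$\prod_{j=1}^m q_{B',U}(X_j,Y_j)\le\exp\big(-mH_\theta(B',U)+k/\theta\big)\quad\text{for every }U\subseteq S(B').\tag{2}$$
This requires every set of genes to be about as necessary for explaining the labels as $B'$ says it should be.

**Second step:** A plausible ball $B'$ *vetoes* $x$ if $x\notin B'$ and $\|x_{S(B')}\|^2\le2\Lambda$. The output $A$ consists of the points of $K$ that receive no veto.

## 3 Results

### 3.1 The optimal false positive rate

**Theorem 1.** *In the model of Section 2.1, assume (1).*

*(a) If $\tau=0$, then $\eta^*=\exp\big(-\Theta((m/V)^2)\big)$.*

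*(b) If $0<\tau<1$, then $\eta^*=n^{-(a(\tau)+o(1))k}$, where $a(\tau)$ is the unique solution in $(0,1/3)$ of*
$$a(1-a)^2=\tfrac4{27}\tau^2 .$$

*(c) If $\tau>1$, then $\eta^*=0$ for all large $n$.*

*The veto predictor, with suitable parameters, attains the upper bounds with success probability tending to 1. Its false positive guarantee holds for every ball, including those outside $\mathcal N$. The lower bounds hold with any fixed positive success probability in place of $1/2$.*

The lower bounds apply to every method, including Odin and the intersection of all consistent balls. They hold even if $B_0$ is known and computation is unlimited. For comparison, the ordinary classification error can be made to vanish as soon as $m/V\to\infty$.

Here is the intuition for the value $1/3$. There are about $e^V$ sets of background genes. Fitting the labels with background weights of norm $bV/(\lambda m)$ uses up a factor $e^{bV}$ of these choices. Finding genes on which a given test sample has norm $\sqrt{2aV}$ uses up a factor $e^{aV}$. The score of that sample can therefore be moved by
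$$b\sqrt{2a}\;\frac{V^{3/2}}{\lambda m},\qquad a+b\le1 .$$
This is largest at $a=1/3$, and the maximum equals the margin $\mu$ when $m=m_c$.

### 3.2 Predictors with reduced dimension

Call a predictor *reduced* if membership in its output depends on at most $d_n=n^{o(1)}$ coordinates, which may be chosen from the data.

**Theorem 2.** *Assume (1) with $\tau>0$. Suppose that a reduced predictor succeeds at level $\eta$ with probability bounded away from zero, uniformly over $\mathcal N$. Then*
$$\eta\ge n^{-(4\tau^2/27+o(1))k}.$$

Since $a(\tau)>4\tau^2/27$, reduced predictors have a worse exponent below the threshold. They also miss the jump to zero above it. This covers every method that outputs a single WUCDR region, however it is optimized. Odin's additional nearest-neighbor filter is not reduced, so only Theorem 1 applies to the complete method.

### 3.3 Unweighted balls

**Theorem 3.** *Let $\ln k=o(\ln n)$ and $m/V\to\infty$, with Gaussian training data. There is a predictor such that, uniformly over balls $B$ with equal weights, $A\subseteq B$ with probability tending to 1. If also $\nu(B\triangle B_0)\to0$ for a fixed ball $B_0$ as above, then its recall tends to 1 in probability.*

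The weights were introduced in [1] for computational reasons. In our model they raise the number of samples needed for zero false positives from essentially at most $V$ to order $V^{3/2}$.

## 4 Conclusion and future works

In the Gaussian model, the goal of UADP can be met exactly. Doing so takes $(1+o(1))m_c$ samples in the local minimax sense, and at this scale the predictor must consult far more genes than the true region uses.

The model is idealized. Real gene scores are bounded and correlated, and real diagnoses are noisy, so the theorems make no numerical claim about the autism data of [1]. We have not determined the behavior at $\tau=1$, or the optimal recall for balls far from every ball of fixed dimension. It also remains open whether a polynomial-time predictor can attain the threshold.

## Supplementary materials

Constants may depend on $B_0$, $\beta$ and the fixed parameters of an argument. A statement proved for every sequence of balls is also used in its equivalent uniform form.

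### S1 Balls near $B_0$

**Remark 1** (Gaussian tails [16]). *If $F$ is $L$-Lipschitz and $X\sim\nu$, then $\Pr(F(X)-\mathbb EF(X)\ge v)\le e^{-v^2/(2L^2)}$ for $v\ge0$. Also, for $0<\delta<1$, the Chernoff bound gives*
$$\Pr(\chi_k^2\ge2y)\le\delta^{-k/2}e^{-(1-\delta)y}.$$

With $\delta=k/y$, the last bound is $e^{-(1-o(1))y}$ when $y/k\to\infty$. With $\delta=k/V$, it is at most $e^{-y+o(V)}$, uniformly for $y\le2V$.

**Remark 2** ([15]; see also [16, Chapter 14]). *For $0<\theta\le1$, the functional $W\mapsto\mathbb EW^{1+\theta}-(\mathbb EW)^{1+\theta}$ is convex on bounded nonnegative random variables.*

Let $G\sim N(0,1)$, and define
$$\psi_c(x)=|x-c|-\mathbb E|G-c|,\qquad Z_U(x)=\sum_{i\in U}w_i\psi_{c_i}(x_i).$$
Then $|\psi_c(x)|\le\mathbb E|x-G|\le|x|+1$. The function $Z_U$ has mean zero under $\nu$ and is $\|w_U\|$-Lipschitz.

**Lemma 1.** *For nonempty $U$, the standard deviation of $Z_U$ lies between $\sigma\|w_U\|$ and $\|w_U\|$. It equals $\sigma\|w_U\|$ if all the $c_i$ are zero. For an absolute constant $\kappa_0>0$, each of the events $Z_U\ge\kappa_0\|w_U\|$ and $Z_U\le-\kappa_0\|w_U\|$ has probability at least $\kappa_0$. If $\max_{i\in U}w_i/\|w_U\|\to0$, the standardized $Z_U$ converges in law to $N(0,1)$.*

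*Proof.* Put $W=c-G$. Then $\operatorname{Var}|W|=1+c^2-(\mathbb E|W|)^2\le1$. This is even in $c$, equals $\sigma^2$ at zero, and has derivative $2\operatorname{Cov}(|W|,\operatorname{sign}W)$. For $c\ge0$ the covariance is nonnegative, because $\mathbb E[\operatorname{sign}W\mid |W|]=\tanh(c|W|)$ is nondecreasing in $|W|$. This proves the variance claims.

By Remark 1, $\mathbb EZ_U^4=O(\|w_U\|^4)$. Hölder's inequality then gives $\mathbb E|Z_U|=\Omega(\|w_U\|)$. The positive and negative parts of $Z_U$ have equal means, and the Paley–Zygmund inequality applied to each gives $\kappa_0$. The last claim is Lyapunov's central limit theorem. □

**Lemma 2.** *Suppose $\nu(B\triangle B_0)\to0$. Then eventually $T\subseteq S(B)$, and*
$$f_B=g+Z_{S(B)\setminus T},\qquad g(x)=\sum_{i\in T}w_i|x_i-c_i|-r',$$
*where the parameters of $g$ converge to those of $f_0$. Moreover, $\|w_{S(B)\setminus T}\|=O(\nu(B\triangle B_0))$. For every $U\subseteq S(B)\setminus T$, the density of $f_B(X)-Z_U(X)$ is at least $\rho-o(1)$ on any interval shrinking to zero.*

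*Proof.* Set $w_i=c_i=0$ for $i\in T\setminus S(B)$. Put $Z=Z_{S(B)\setminus T}$, $v=\|w_{S(B)\setminus T}\|$ and $g=f_B-Z=\mathbb Ef_B+Z_T$.

We have $\operatorname{Var}f_B\le1$ and $\nu(B)\to\nu(B_0)\in(0,1)$, so $\mathbb Ef_B$ is bounded. Pass to a subsequence on which $\mathbb Ef_B$ converges, as do $w_i\to\bar w_i$ and $c_i\to\bar c_i\in[-\infty,\infty]$ for $i\in T$. Since $\psi_c(x)\to\mp x$ as $c\to\pm\infty$, the function $g$ converges locally uniformly to a continuous $\bar g$ on $\mathbb R^T$.

Suppose $v$ stays bounded away from zero along a further subsequence, and take $x_0\in\partial B_0\subset\mathbb R^T$. If $\bar g(x_0)\ge0$, then eventually $g>-\kappa_0v$ on a fixed subset of $B_0$ of positive measure. By Lemma 1, each such point is excluded from $B$ with conditional probability at least $\kappa_0$. This contradicts $\nu(B\triangle B_0)\to0$. If $\bar g(x_0)<0$, argue in the same way outside $B_0$. Hence $v\to0$.

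It follows that $\|\bar w\|=1$, that $\bar g\le0$ on $B_0$, and that $\bar g\ge0$ outside $B_0$. So $\bar g$ vanishes at all vertices $c^0\pm(r^0/w_i^0)e_i$. Comparing opposite vertices shows that $\bar w_i=0$ or $\bar c_i=c_i^0$. Thus
$$\bar g(x)=\sum_{i\in T}\bar w_i|x_i-c_i^0|-\bar r,\qquad \bar w_i=(\bar r/r^0)w_i^0 .$$
The normalization gives $\bar r=r^0$ and $\bar w=w^0$, and hence $\bar c=c^0$. Every subsequential limit is the same, so the parameters converge.

The density of $\sum_{i\in T}w_i|X_i-c_i|$ is a convolution of folded normal densities. It is bounded, and at positive arguments it is positive and jointly continuous in the argument and the parameters. So the density of $g(X)$ is $\rho+o(1)$ on any interval shrinking to zero. Adding an independent variable that tends to zero in probability preserves the lower bound $\rho-o(1)$. This proves the density claim.

Finally, membership in $B_0$ is determined by $X_T$. Given $X_T$ with $|g|<\kappa_0v$, each label under $B$ has probability at least $\kappa_0$. Hence $\nu(B\triangle B_0)\ge\kappa_0\,\nu(|g|<\kappa_0v)=\Omega(v)$. □

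Since $(1-p^\theta)/\theta=\int_p^1v^{\theta-1}dv$, the function $h_\theta$ decreases in $\theta$. Comparing with $\theta=1$ and $\theta=-1/2$ gives
$$2p(1-p)\le h_\theta(p)\le2\sqrt{\min(p,1-p)}.\tag{3}$$
Put $\lambda_\theta=\rho\sigma\int h_\theta(\Phi(v))\,dv$. By dominated convergence, $\lambda_\theta\to\lambda$ as $\theta\to0$.

**Lemma 3.** *Fix $\theta$. Suppose $\nu(B\triangle B_0)\to0$ and $\emptyset\ne U\subseteq S(B)\setminus T$.*

*(i) $H_\theta(B,U)=\Omega(\|w_U\|)$.*

*(ii) If $\max_{i\in U}w_i/\|w_U\|\to0$, then $H_\theta(B,U)\ge(\lambda_\theta-o(1))\|w_U\|$.*

*(iii) If in addition $U=S(B)\setminus T$ and $c_i=0$ on $U$, then $H_\theta(B,U)=(\lambda_\theta+o(1))\|w_U\|$.*

*Proof.* Let $d$ be the standard deviation of $Z_U$, which tends to zero. Let $p$ be the density of $f_B-Z_U$, which is independent of $Z_U$. Then
$$H_\theta(B,U)=d\int h_\theta\big(\Pr(Z_U\le dv)\big)\,p(-dv)\,\mathrm{d}v .$$
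For (i), restrict the integral to $|v|<\kappa_0$ and use Lemmas 1 and 2 with (3). For (ii), use the central limit theorem, Lemma 2, Fatou's lemma and $d\ge\sigma\|w_U\|$.

In (iii), $d=\sigma\|w_U\|$, and $p$ is the density of $g(X)$. So $p$ is uniformly bounded and $p(-dv)\to\rho$ for each $v$. By Remark 1 and (3), the integrand is $O(e^{-\sigma^2v^2/4})$. Dominated convergence applies. □

**Lemma 4.** *Let $\ln k=o(\ln n)$. For large $n$ there is a family $\mathcal C$ of at most $e^{V+o(V)}$ balls with the following property. Every ball $B$ has a representative $B'\in\mathcal C$ with*
$$S(B')=S(B),\qquad B'\cap K\subseteq B,\qquad\nu(B\triangle B')\le V^{-6}.$$
*If $B$ has equal weights, so does $B'$.*

*Proof.* Without changing $B\cap K$, move each $c_i$ into $[-V,V]$, absorbing the change into $r$. Then clip $r$ to $[-1,2Vk+1]$. Call the resulting function $f$.

For each support, take $V^{-10}$-nets in the maximum norm for the sets of possible $w$, $c$ and $r$. Include the equal-weight vector in the first net. This gives $e^{O(k\ln V)}=e^{o(V)}$ parameter choices for each of at most $n^k$ supports.

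Rounding to the nets changes $f$ by at most $4V^{-8}$ on $K$. Decrease each rounded radius by $4V^{-8}$, so that $f\le f_{B'}\le f+8V^{-8}$ on $K$. Some weight is at least $k^{-1/2}$, so $f(X)$ has density at most $\sqrt k$. Therefore
$$\nu(B\triangle B')\le8V^{-8}\sqrt k+2ne^{-V^2/2}\le V^{-6}.\qquad\square$$

### S2 Upper bounds

*Proof of the upper bounds in Theorem 1.*

**Step 1: False positives.** Let $B$ be any ball, with representative $B'$. The two give the same training labels, except with probability at most $mV^{-6}$. For labels generated by $B'$,
$$\mathbb E\prod_jq_{B',U}(X_j,Y_j)^\theta=\big(1-\theta H_\theta(B',U)\big)^m\le e^{-\theta mH_\theta(B',U)} .$$
By Markov's inequality, (2) fails for a given $U$ with probability at most $e^{-k}$. So $B'$ is plausible with probability at least $1-(2/e)^k-mV^{-6}\to1$.

On this event, a point $x\in A\setminus B$ lies in $K\setminus B'$ and was not vetoed. Hence $\|x_{S(B)}\|^2>2\Lambda$. It follows that
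$$\nu(A\setminus B)\le e^{-(1-o(1))\Lambda}\ \text{ if }\Lambda/k\to\infty,\qquad A\subseteq B\ \text{ if }\Lambda=\infty.\tag{4}$$

It remains to bound the recall. Let $B\in\mathcal N$, and let $X\sim\nu$ be an independent test sample. Below, "with high probability" and $o_P(1)$ refer to the data and $X$ jointly, uniformly in $B$.

**Step 2: Only false genes matter.** A grid ball at distance more than $2V/m$ from $B$ fits all labels with probability at most $e^{-2V}$. By a union bound, with high probability every plausible ball lies in
$$\mathcal C'=\{B'\in\mathcal C:\nu(B'\triangle B_0)\le2\varepsilon_n\}.$$

For $B'\in\mathcal C'$, write $w$ for its weights and $F=S(B')\setminus S(B)$ for its false genes. By Lemma 2, $F\cap T=\emptyset$, the weights outside $T$ have norm $O(\varepsilon_n)$, and $g(X)=f_0(X)+o_P(1)$ uniformly over $\mathcal C'$.

The genes of $S(B)\setminus T$ contribute at most $O(\varepsilon_n)(\|X_{S(B)}\|+\sqrt k)=o_P(1)$ to $f_{B'}(X)$. Also $\sum_{i\in F}w_i=O(\varepsilon_n\sqrt k)=o(1)$. Thus, uniformly over $\mathcal C'$,
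$$f_{B'}(X)\le f_0(X)+\sum_{i\in F}w_i|X_i|+o_P(1).\tag{5}$$

**Step 3: False genes have small weight.** Fix $B'\in\mathcal C'$ and $U\subseteq F$. Condition on the labels and on all training coordinates outside $U$. The coordinates in $U$ remain independent standard Gaussians. So the conditional probability that $B'$ fits all labels is exactly the product in (2), and this product is determined by the conditioning. Hence
$$\Pr(B'\text{ is plausible})\le\exp\big(-mH_\theta(B',U)+k/\theta\big).\tag{6}$$
Take $U=F$. By a union bound, with high probability every plausible ball has $mH_\theta(B',F)\le2V$. By Lemma 3(i), it then satisfies
$$\|w_F\|\le CV/m\tag{7}$$
for a constant $C$.

If $\tau=0$, take $\Lambda=(\mu m)^2/(8C^2V^2)$. Then $\Lambda/k\to\infty$ by (1). For any ball that vetoes $X$, the sum in (5) is at most $\|w_F\|\sqrt{2\Lambda}\le\mu/2$. In this case we go directly to Step 5.

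**Step 4: The sharp bound for $\tau>0$.** For $B'\in\mathcal C'$ satisfying (7), let
$$U=\{i\in F:w_i\le k^{-1/4}V/m\}.$$
With high probability $\max_i|X_i|\le2\sqrt{\ln n}$. Since $m\asymp V^{3/2}$, we then have
$$\sum_{i\in F\setminus U}w_i|X_i|\le2C^2k^{1/4}\frac Vm\sqrt{\ln n}=O(k^{-1/4}).$$
The rest of the sum in (5) is at most $\|w_U\|\|X_U\|$. Put
$$a'=\frac{\|X_U\|^2}{2V},\qquad b'=\frac{\lambda_\theta m\|w_U\|}{V}.$$
The number $b'$ is deterministic and bounded. On the event above, $a'\le2$.

Fix $\zeta\in(0,1)$. If $b'\ge\zeta$, then $\max_{i\in U}w_i/\|w_U\|=O(k^{-1/4})$. By Lemma 3(ii) and (6), $B'$ is plausible with probability at most $e^{-b'V+o(V)}$. By Remark 1, the independent event $a'\ge1+\zeta-b'$ has probability at most $e^{-(1+\zeta-b')V+o(V)}$.

The product of these bounds is $e^{-(1+\zeta)V+o(V)}$, which allows a union bound over $\mathcal C$. So with high probability every plausible ball satisfies $b'\le(1-a')_++\zeta$.

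Let $\omega(a)=\frac{3\sqrt3}2(1-a)_+\sqrt a$. This function increases on $[0,1/3]$ to its maximum value 1, and $\omega(a(\tau))=\tau$ for $0<\tau<1$. By the definition of $m_c$,
$$\|w_U\|\|X_U\|=b'\sqrt{2a'}\,\frac{V^{3/2}}{\lambda_\theta m}\le(1+o(1))\,\mu\,\frac{\lambda}{\lambda_\theta}\,\frac{\omega(a')+4\zeta}{\tau}.\tag{8}$$

If $\tau<1$, take $\Lambda=\alpha V$ for any fixed $\alpha\in(0,a(\tau))$. A ball that vetoes $X$ has $a'\le\alpha$, so $\omega(a')\le\omega(\alpha)<\tau$. If $\tau>1$, take $\Lambda=\infty$ and use $\omega\le1<\tau$. In both cases, small enough $\theta$ and $\zeta$ make (8) at most a constant smaller than $\mu$.

**Step 5: Recall.** A veto requires $f_{B'}(X)>0$. So in every case (5) gives a constant $\mu'\in(0,\mu)$ with
$$\Pr\big(f_0(X)\le-\mu',\ X\notin A\big)\to0 .$$
By Markov's inequality, $\nu(\{f_0\le-\mu'\}\setminus A)\to0$ in probability over the data. We have $\nu(f_0\le-\mu')>\beta\nu(B_0)$ and $\nu(B\triangle B_0)\to0$. Hence the recall exceeds $\beta$ with high probability. Together with (4), and letting $\alpha\uparrow a(\tau)$ in case (b), this proves the upper bounds. □

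*Proof of Theorem 3.* Discard samples so that $m\le V^2$. Output the intersection of $K$ with all equal-weight balls in $\mathcal C$ that fit the labels. The representative of $B$ is among them with probability at least $1-V^{-4}$, and then $A\subseteq B$.

As in Step 2, with high probability all these balls are within $2V/m=o(1)$ of $B$. Suppose $\nu(B\triangle B_0)\to0$. By Lemma 2, their weights on $T$ stay bounded away from zero, while their other weights tend to zero. Their weights are equal, so their support is eventually $T$. Their parameters converge uniformly to those of $B_0$. Hence $A$ misses only $o(1)$ of the measure of $B_0$. □

### S3 Lower bounds

**The hard family.** Put $\ell=k-s$ and $N=\lfloor(n-s)/\ell\rfloor$, so that $\ell\ln N=(1-o(1))V$. Choose $\ell$ disjoint blocks of $N$ coordinates outside $T$. Let $J$ contain one uniformly random coordinate from each block. For a fixed $b\in(0,1)$, define
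$$\gamma=\frac{bV}{\lambda m},\qquad Z_J(x)=\frac{\gamma}{\sqrt\ell}\sum_{i\in J}\psi_0(x_i),\qquad B_J=\{f_0+Z_J\le0\}.$$
This is a ball on $k$ genes, with normalizing factor $\sqrt{1+\gamma^2}\to1$. Since $f_0(X)$ has bounded density and is independent of $Z_J$,
$$\nu(B_J\triangle B_0)\le\nu(|f_0|\le|Z_J|)=O(\gamma)=o(\varepsilon_n).$$
So $B_J\in\mathcal N$ for large $n$. We will bound the success probability averaged over $J$, and may therefore assume that the predictor is deterministic.

**A reference distribution.** The function $q=q_{B_J,J}$ depends only on $x_T$ and $y$, and is the same for every $J$. Let $\mathbb E_0$ denote expectation when $X,X_1,\dots,X_m$ are independent with law $\nu$, and each $Y_j$ is drawn independently from $q(X_j,\cdot)$. The likelihood ratio of the training data generated by $B_J$ is
$$L_J=\prod_{j=1}^m\frac{\mathbf 1[Y_j=\mathbf 1_{B_J}(X_j)]}{q(X_j,Y_j)} .$$
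For $U\subseteq J$, let $L_U$ be the conditional expectation of $L_J$ given the labels and the training coordinates in $T\cup U$. By symmetry, it is the same for all $J\supseteq U$.

Given $\Lambda\ge0$, put $t=\sqrt{2\Lambda/\ell}$ and
$$R_U(X)=\prod_{i\in U}e^{tX_i-t^2/2}.$$
Thus $Q_J=R_J\nu$ is the Gaussian measure with mean $t$ on the coordinates in $J$.

The next lemma bounds the interaction between overlapping sets of hidden genes.

**Lemma 5.** *If $b+\limsup\Lambda/V<1$, then for some fixed $\theta\in(0,1/2]$,*
$$\Gamma:=\mathbb E_0\sum_JN^{-\ell}L_JR_J\Big(\sum_{J':\,J'\cap J\ne\emptyset}N^{-\ell}L_{J'}R_{J'\cap J}\Big)^{\theta}\le n^{-\Omega(1)}.$$

*Proof.* Fix $J$. Condition on $X$, the labels and the training coordinates in $T\cup J$. The conditional mean of $L_{J'}$ is $L_{J'\cap J}$. At most $N^{\ell-|U|}$ sets $J'$ satisfy $J'\cap J=U$. Jensen's inequality and the subadditivity of $x^\theta$ give
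$$\Gamma\le\sum_{\emptyset\ne U\subseteq J}N^{-\theta|U|}\,\mathbb E_0\big[L_JR_J(L_UR_U)^\theta\big]=\sum_{\emptyset\ne U\subseteq J}N^{-\theta|U|}\,\mathbb E_0L_U^{1+\theta}\;\mathbb E_0R_U^{1+\theta}.\tag{9}$$

For $|U|=j$, the last factor is $\exp(j\theta(1+\theta)\Lambda/\ell)$. Also $\mathbb E_0L_U^{1+\theta}=e_j^m$, where $e_j$ is the same moment for one training sample. We have $e_0=1$ and
$$e_\ell=\mathbb E\sum_{y\in\{0,1\}}q(X,y)^{1-\theta}=1+\theta H,\qquad H=H_{-\theta}(B_J,J).$$

We claim that $e_j$ is convex in $j$. Condition on the label and the $T$-coordinates of the sample. Its likelihood ratio is then a bounded symmetric function of $\ell$ independent Gaussian coordinates. Let $W_j$ be its conditional mean given the first $j$ of them.

The increment $e_{j+1}-e_j$ is the mean of the functional in Remark 2, applied to $W_{j+1}$ as a function of coordinate $j+1$. By convexity, first averaging $W_{j+1}$ over coordinate $j$ cannot increase this mean. By symmetry, the resulting mean is $e_j-e_{j-1}$. This proves the claim.

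It follows that $e_j\le1+\theta Hj/\ell$, and so
$$\mathbb E_0L_U^{1+\theta}\;\mathbb E_0R_U^{1+\theta}\le\exp\Big(\frac{\theta j}{\ell}\big(mH+(1+\theta)\Lambda\big)\Big).$$
By Lemma 3(iii), $mH=(b\lambda_{-\theta}/\lambda+o(1))V$. For small fixed $\theta,\zeta>0$, the hypothesis therefore gives $mH+(1+\theta)\Lambda\le(1-\zeta)\ell\ln N$ for large $n$. Substituting in (9),
$$\Gamma\le(1+N^{-\theta\zeta})^\ell-1\le n^{-\Omega(1)},$$
because $\ell=n^{o(1)}$ and $N=n^{1-o(1)}$. □

**What success implies.** Fix $\mu<\mu_2<\mu_1$ and $\delta>0$, and from now on set
$$\Lambda=\frac{\mu_1^2}{2\gamma^2},\qquad \eta=e^{-(1+\delta)\Lambda},\qquad A'=A\cap\{f_0>-\mu_2\}.$$
Then $\Lambda\to\infty$ and
$$\frac\Lambda V\to\Big(\frac{\mu_1}{\mu}\Big)^2\frac{4\tau^2}{27b^2}.\tag{10}$$
The set $A'$ depends only on the data.

**Lemma 6.** *There are a constant $\kappa\in(0,1)$ and a deterministic sequence $\xi_n\to0$ such that, for large $n$, success for $B_J$ at level $\eta$ implies*
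$$\nu(A')\ge\kappa\qquad\text{and}\qquad Q_J(A')\le\xi_n .$$

*Proof.* The recall condition gives $\nu(A')\ge\beta\nu(B_J)-\nu(f_0\le-\mu_2)$. This tends to a positive constant, since $\mu_2>\mu$.

Under $Q_J$, the variable $Z_J$ has variance at most $\gamma^2$ and mean
$$\gamma\sqrt\ell\,(t+O(1))=\mu_1+O(\gamma\sqrt k)=\mu_1+o(1).$$
Hence $Q_J(A'\cap B_J)\le Q_J(Z_J<\mu_2)\to0$.

Under $Q_J$, the variable $\ln R_J$ is normal with mean $\Lambda$ and variance $2\Lambda$. Therefore
$$Q_J(A\setminus B_J)\le e^{(1+\delta/2)\Lambda}\eta+Q_J\big(\ln R_J>(1+\delta/2)\Lambda\big)\to0.\qquad\square$$

*Proof of the lower bounds in Theorem 1.* Suppose that $b+\lim\Lambda/V<1$. We show that the average success probability at level $\eta$ tends to zero.

For given data, let $u_J$ be the indicator that the output succeeds for $B_J$. Put
$$\pi_J=N^{-\ell}u_JL_J,\qquad \bar M=\sum_J\pi_J,\qquad M(X)=\sum_J\pi_JR_J(X).$$
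The average success probability is $\mathbb E_0\bar M$. Write $\mathbb E_X$ for expectation over $X$ alone, so that $\mathbb E_XM=\bar M$. Take $\theta$ from Lemma 5.

In the term indexed by $J$, condition on $X_J$ and use Jensen's inequality:
$$\mathbb E_XM^{1+\theta}=\sum_J\pi_J\mathbb E_X[R_JM^\theta]\le\sum_J\pi_J\mathbb E_X\Big[R_J\Big(\bar M+\sum_{J':\,J'\cap J\ne\emptyset}\pi_{J'}R_{J'\cap J}\Big)^\theta\Big].$$
By subadditivity and $u_J\le1$,
$$\mathbb E_0M^{1+\theta}\le\mathbb E_0\bar M^{1+\theta}+\Gamma.\tag{11}$$

On the other hand, whenever $\bar M>0$, Lemma 6 gives $\nu(A')\ge\kappa$ and
$$\mathbb E_X[M\mathbf 1_{A'}]=\sum_J\pi_JQ_J(A')\le\xi_n\bar M .$$
Hölder's inequality on the complement of $A'$ yields
$$\mathbb E_XM^{1+\theta}\ge\frac{(1-\xi_n)^{1+\theta}}{(1-\kappa)^\theta}\,\bar M^{1+\theta}\ge(1+\kappa')\bar M^{1+\theta}$$
for a constant $\kappa'>0$ and large $n$. Combining this with (11),
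$$\mathbb E_0\bar M\le(\mathbb E_0\bar M^{1+\theta})^{1/(1+\theta)}\le(\Gamma/\kappa')^{1/(1+\theta)}\to0 .$$

It remains to choose the constants. If $\tau=0$, take $b=1/2$, $\mu_1=2\mu$ and $\delta=1$. Then $\Lambda=8(\lambda\mu m/V)^2=o(V)$, which proves (a).

If $0<\tau<1$, fix $\alpha\in(a(\tau),1/3)$, so that $4\tau^2/27<\alpha(1-\alpha)^2$. Take $b$ slightly below $1-\alpha$, $\mu_1$ slightly above $\mu$, and $\delta$ small. By (10), $(1+\delta)\lim\Lambda/V<\alpha$, and in particular $b+\lim\Lambda/V<1$. So the average probability of success at level $e^{-\alpha V}=n^{-\alpha k}$ tends to zero. Letting $\alpha\downarrow a(\tau)$ proves (b). □

*Proof of Theorem 2.* Take any $b<1$, and apply Lemma 5 with no shift, so that $R_U\equiv1$. Call the resulting quantity $\Gamma_0\le n^{-\Omega(1)}$.

For a coordinate $i$, put $\Pi_i=\sum_{J\ni i}N^{-\ell}L_J$. Any two sets that contain $i$ overlap, so
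$$\max_i\Pi_i^{1+\theta}\le\sum_JN^{-\ell}L_J\Big(\sum_{J':\,J'\cap J\ne\emptyset}N^{-\ell}L_{J'}\Big)^\theta .$$
Hence $\mathbb E_0\max_i\Pi_i\le\Gamma_0^{1/(1+\theta)}$.

Let $\hat S$ be the set of at most $d_n$ coordinates used by the output. When $J$ is uniform and the data are generated by $B_J$,
$$\Pr(\hat S\cap J\ne\emptyset)\le d_n\,\mathbb E_0\max_i\Pi_i\to0 .$$

If $\hat S\cap J=\emptyset$, then $A'$ does not depend on the coordinates in $J$. So $Q_J(A')=\nu(A')$ for every shift. By Lemma 6, this rules out success at level $\exp(-(1+\delta)\mu_1^2/(2\gamma^2))$ for large $n$. Letting $b\uparrow1$, $\mu_1\downarrow\mu$ and $\delta\downarrow0$ in (10) proves the theorem. □
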